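\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\vbeta}{{\bm{\beta}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vr}{{\bm{r}}}
\newcommand{\mJ}{{\bm{J}}}
\newcommand{\mLambda}{{\bm{\Lambda}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Gradient Descent and Its Monotone Shadow:\\
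A Short Convergence Proof via Basis Function Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Guo and Fattahi showed that gradient descent (GD) with small initialization
learns the target model whenever the coefficients of the model in an orthonormal
function basis have orthogonal and sufficiently large gradients. This work gives a
short, self-contained proof of their theorem. We compare the coefficients with a
\emph{shadow sequence}, which uses the same effective step-sizes as GD but has no
discretization error. The shadow is exactly monotone, so a single integral bounds its
travel time for all gradient dominance exponents at once, with no division into phases
or substages. All constants are explicit, and the size of the basis plays no role. A
small change to the argument allows a step-size that is linear in the initialization
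scale, and shows that no early stopping is needed.
\end{abstract}

\section{Introduction}
Training a nonlinear model with gradient descent (GD) is a nonconvex problem. When can
we nevertheless be sure that GD finds the target? \citet{ma2023} answer this question
by expanding the model in an orthonormal function basis and following its coefficients.
Their main result (Theorem~1 of their paper) rests on two conditions along the
trajectory: distinct coefficients have orthogonal gradients (\emph{gradient
independence}), and the gradient of each signal coefficient $\beta_i$ has norm at least
$C|\beta_i|^\gamma$ (\emph{gradient dominance}). Started at scale $\alpha$, GD then
comes within $\cO(\alpha)$ of the target, at a rate determined by $\gamma$.

Their proof is the only one we know of. It treats $\gamma=1/2$ and $\gamma>1/2$
separately, divides each case into a growth phase and a contraction phase, and cuts the
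growth phase of the second case into dyadic substages. Further arguments deal with
overshooting and with the residual coefficients, and the discretization error has to be
controlled in each of these parts. In this work, we remove the discretization error
once, at the start, after which none of these divisions is needed.

\paragraph{Motivating example:} Consider gradient flow in place of GD. Under gradient
independence, each coefficient obeys
$\dot\beta_i=\norm{\nabla\beta_i}^2(\beta_i^\star-\beta_i)$, where $\beta_i^\star$ is
its target. It therefore moves toward the target and never crosses it. By separation of
variables, a signal travels from $a$ to $\beta_i^\star-a$ in time at most
\[
\frac1{C^2}\int_a^{\beta_i^\star-a}\frac{du}{u^{2\gamma}(\beta_i^\star-u)}.
\]
We cannot simply compare GD with this flow, since the two conditions are assumed only at
the iterates of GD. However, \emph{the equation is linear and nonexpansive once the
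factors $\norm{\nabla\beta_i}^2$ are regarded as given numbers.} We read these numbers
off the trajectory of GD and run the linear recursion with them. The resulting sequence
is monotone, and its distance from GD is at most the sum of the Taylor remainders.

\subsection{Main Contributions}
This observation leads to two results.
\begin{itemize}
\item[-] {\bf A short proof of global convergence:} We prove Theorem~1 of
\citet{ma2023} under the same hypotheses and with the same iteration bounds
(Theorem~\ref{thm:main}). The proof uses Taylor's theorem, the triangle inequality and
one integral. For $\gamma=1/2$ it gives the iteration bound as originally stated; the
original argument has an extra factor $d$, the size of the basis, inside the logarithm.
\item[-] {\bf Larger step-sizes without early stopping:} With a few more lines, we show
that a step-size of order $\alpha$ suffices for every $\gamma$, in place of
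$\alpha^{2\gamma}/(\sqrt d\log(d/\alpha))$. The error then stays $\cO(\alpha)$ for as
long as the two conditions hold (Theorem~\ref{thm:large}).
\end{itemize}
The results of \citet{ma2023} on kernel regression and on matrix and tensor
factorization have separate proofs there, and we do not revisit them. The origins of our
tools are discussed in Appendix~\ref{sec:related}.

\section{General Framework: The Monotone Shadow}
We work in the setting of \citet{ma2023}. The input is $\vx\sim\cD$, and the label $y$ is
$f^\star(\vx)$ plus independent centered noise of finite variance. The loss of a model
$f_\vtheta$, $\vtheta\in\mathbb R^m$, is
$\cL(\vtheta)=\frac12\mathbb E[(f_\vtheta(\vx)-y)^2]$. Every model has an expansion
$f_\vtheta=\sum_{i=1}^d\beta_i(\vtheta)\phi_i$ in functions $\phi_1,\dots,\phi_d$ that are
orthonormal in $L^2(\cD)$. The target $f_{\vtheta^\star}$ is the model closest to
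$f^\star$. As in the loss decomposition on which \citet{ma2023} build, the difference
$f^\star-f_{\vtheta^\star}$ is taken to be orthogonal to the basis.

Write $\vbeta=(\beta_1,\dots,\beta_d)$ and $\vbeta^\star=\vbeta(\vtheta^\star)$, and let
$\mJ$ be the Jacobian of $\vbeta$, whose rows are the gradients $\nabla\beta_i$. Then
$\cL(\vtheta)$ equals $\frac12\norm{\vbeta(\vtheta)-\vbeta^\star}^2$ up to an additive
constant, and GD with step-size $\eta>0$ reads
\begin{equation}\label{eq:gd}
\vtheta_{t+1}=\vtheta_t-\eta\,\mJ(\vtheta_t)^\top\big(\vbeta(\vtheta_t)-\vbeta^\star\big).
\tag{GD}
\end{equation}
The target coefficients satisfy $\beta_1^\star\ge\dots\ge\beta_k^\star>0$ and
$\beta_i^\star=0$ for $i>k$. Indices in $\cS=\{1,\dots,k\}$ are called \emph{signals},
and the others \emph{residuals}. The model is twice continuously differentiable in
$\vtheta$, and derivatives may be taken under the expectation.

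\begin{assumption}[Boundedness and smoothness]\label{ass:smooth}
For some $L_f,L_g,L_H>0$ and all $\vtheta$,
\[
\norm{f_\vtheta}_{L^2(\cD)}\le L_f,\qquad
\norm{\nabla f_\vtheta}_{L^2(\cD)}\le L_g,\qquad
\norm{\nabla^2f_\vtheta}_{L^2(\cD)}\le L_H.
\]
\end{assumption}

The first and second directional derivatives of $\vbeta$ are the coefficient vectors of
$\inner{\nabla f_\vtheta}{\vv}$ and $\vv^\top\nabla^2f_\vtheta\,\vw$. Bessel's inequality
therefore gives, with the operator norm on matrices,
\begin{equation}\label{eq:bounds}
\norm{\vbeta}\le L_f,\qquad \norm{\mJ}\le L_g,\qquad \mJ\text{ is $L_H$-Lipschitz}.
\end{equation}

\begin{definition}[Shadow sequence]
Given the iterates of \ref{eq:gd}, let
$\lambda_{i,t}=\eta\norm{\nabla\beta_i(\vtheta_t)}^2$. The \textbf{shadow}
$\vz_t=(z_{1,t},\dots,z_{d,t})$ is defined by $\vz_0=\vbeta(\vtheta_0)$ and
\[
z_{i,t+1}=z_{i,t}+\lambda_{i,t}\,(\beta_i^\star-z_{i,t}).
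\]
\end{definition}

\begin{proposition}[Dynamic of the shadow]\label{prop:shadow}
Suppose that Assumption~\ref{ass:smooth} holds, that $\eta L_g^2\le1$, and that the rows
of $\mJ(\vtheta_t)$ are orthogonal for every $t<T$. Then:
\begin{itemize}
\item For all $i$ and $t<T$, the value $z_{i,t+1}$ lies between $z_{i,t}$ and
$\beta_i^\star$.
\item For all $t\le T$, we have
$\norm{\vbeta(\vtheta_t)-\vz_t}\le\frac{L_H}2\sum_{s<t}\norm{\vtheta_{s+1}-\vtheta_s}^2$.
\end{itemize}
\end{proposition}

The proposition says that the coefficients follow a monotone path up to an explicit
error. Convergence thus comes down to how fast this path moves.

\begin{theorem}[Convergence of GD; \citealp{ma2023}]\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, and let $C,C_1,C_2,\alpha>0$ and
$\frac12\le\gamma\le1$, with $3C_1\alpha\le\beta_k^\star$. Suppose that
\[
\beta_i(\vtheta_0)\ge C_1\alpha\quad\text{for all }i\in\cS,\qquad
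\norm{f_{\vtheta_0}}_{L^2(\cD)}\le C_2\alpha,
\]
and that, for every $0\le t\le T$,
\begin{align}
&\inner{\nabla\beta_i(\vtheta_t)}{\nabla\beta_j(\vtheta_t)}=0&&\text{for all }i\ne j,
\tag{gradient independence}\\
&\norm{\nabla\beta_i(\vtheta_t)}\ge C|\beta_i(\vtheta_t)|^\gamma&&\text{for all }i\in\cS.
\tag{gradient dominance}
\end{align}
Here the step-size and the number of iterations satisfy
\begin{equation}\label{eq:step}
\eta\le\frac{C_1\alpha}{512\,\tau L_HL_g^2L_f^2},\qquad
T=\left\lceil\frac{64\tau}\eta\right\rceil,\qquad\text{where}\quad
\tau=\frac1{C^2\beta_k^\star}\int_{C_1\alpha}^{\beta_k^\star}\frac{du}{u^{2\gamma}}.
\end{equation}
Then $\norm{f_{\vtheta_T}-f_{\vtheta^\star}}_{L^2(\cD)}\le\frac32C_2\alpha$. Evaluating
$\tau$ gives the two rates:
\begin{itemize}
\item If $\gamma=\frac12$, then
$T=\cO\left(\frac1{C^2\eta\beta_k^\star}\log\frac{\beta_k^\star}{C_1\alpha}\right)$.
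\item If $\frac12<\gamma\le1$, then
$T=\cO\left(\frac1{(2\gamma-1)C^2\eta\beta_k^\star(C_1\alpha)^{2\gamma-1}}\right)$.
\end{itemize}
\end{theorem}

Proposition~\ref{prop:shadow} and Theorem~\ref{thm:main} are proved in
Appendix~\ref{sec:proofs}.

\paragraph{Does Theorem~\ref{thm:main} have the full strength of the original?}
The conditions on the initial point and on the gradients, the accuracy and the two rates
are those of \citet{ma2023}, with the implicit constants written out. Their step-size
condition is
\begin{equation}\label{eq:old}
\eta\le c\cdot\frac{\alpha^{2\gamma}(\beta_k^\star)^{2\gamma}}
{\sqrt d\,C^2L_HL_g^2L_f^2\,\log\big(d\beta_k^\star/(C_1\alpha)\big)}
\end{equation}
with an unspecified constant $c$. Since $u^{-2\gamma}\le(C_1\alpha)^{1-2\gamma}/u$ for
$u\ge C_1\alpha$, we have
\[
\tau\le\frac{(C_1\alpha)^{1-2\gamma}}{C^2\beta_k^\star}\log\frac{\beta_k^\star}{C_1\alpha}.
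\]
Hence \eqref{eq:old} implies the step-size bound in \eqref{eq:step} when
$c=C^4C_1^{2\gamma}(\beta_k^\star)^{1-2\gamma}/512$. This constant does not involve
$\alpha,d,L_f,L_g$ or $L_H$. The next example shows that no proof can avoid its factor
$C^4(\beta_k^\star)^{1-2\gamma}$.

\begin{example}[The implicit constant in the step-size]
Let $d=k=1$, $\beta_1(\theta)=s\sin(\theta/\mu)$ and $\beta_1^\star=s/2$, where $s,\mu>0$.
Start at $\theta_0=\mu\arcsin\rho$ with $0<\rho\le1/6$, and take
\[
\eta=\frac{2\pi\mu^2}{s^2(1/2-\rho)\sqrt{1-\rho^2}}.
\]
Each step moves $\theta$ by one full period. The conditions on the initial point and on
the gradients hold at all times, with $\alpha=\rho s$, $C_1=C_2=1$, $C=s^{1-\gamma}/\mu$
and $(L_f,L_g,L_H)=(s,s/\mu,s/\mu^2)$. The error stays at $(\frac1{2\rho}-1)\alpha$, which
exceeds any prescribed multiple of $\alpha$ if $\rho$ is fixed small enough. Yet
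\eqref{eq:old} holds with $c=K\,C^4(\beta_1^\star)^{1-2\gamma}$, where $K$ depends only on
$\rho$ and $\gamma$. As $s$ and $\mu$ vary, the pair $(C,\beta_1^\star)$ takes all
positive values.
\end{example}

\paragraph{What if Assumption~\ref{ass:smooth} holds only locally?}
The global form of the assumption is used only to deduce $\eta L_g^2\le1$. If this
inequality is imposed, it suffices to have the assumption at $\vtheta^\star$ and on the
segments joining consecutive iterates. The original proof also uses a bound
$\eta\lesssim1/L_g^2$, and the local version needs one. Indeed, for
$\beta_1(\theta)=\theta$ we may take $L_H$ arbitrarily small, while GD with $\eta=2$
oscillates forever.

\section{Application: Larger Step-Sizes}
The error in Proposition~\ref{prop:shadow} is a sum of squared step lengths. The decrease
of the loss controls such a sum however many steps are taken, which yields the following
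result.

\begin{theorem}[Convergence without early stopping]\label{thm:large}
Let $L=L_g^2+2L_fL_H$. The error bound of Theorem~\ref{thm:main} remains valid if the
conditions on $\eta$ and $T$ in \eqref{eq:step} are replaced by
\[
\eta\le\frac{C_1\alpha}{2LL_f},\qquad T\ge\frac{64\tau}\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:large}. With the other parameters fixed and
$\alpha\asymp\epsilon$, Theorem~\ref{thm:large} reaches accuracy $\epsilon$ in
$\cO(\epsilon^{-1}\log(1/\epsilon))$ iterations for $\gamma=1/2$, and in
$\cO(\epsilon^{-2\gamma})$ iterations for $\gamma>1/2$. These are the counts announced by
\citet{ma2023} in the discussion of their theorem. Substituting the step-size
\eqref{eq:old} into their iteration bounds gives only
$\cO(\epsilon^{-1}\log^2(1/\epsilon))$ and $\cO(\epsilon^{1-4\gamma}\log(1/\epsilon))$,
respectively.

\appendix

\section{Related Work}\label{sec:related}

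\paragraph{Basis function decomposition.}
The framework, the two gradient conditions and the statement of Theorem~\ref{thm:main} are
due to \citet{ma2023}. So is the one-step Taylor expansion of the coefficients, which we
rederive in vector form. Our contribution is the argument that follows this expansion.

\paragraph{Travel times for specific models.}
For gradient flow on linear networks, learning times are computed by separation of
variables in \citet{saxe2014} and \citet{gissin2020}. For GD, \citet{vaskevicius2019}
reduce sparse recovery to perturbed scalar recursions, and \citet{chou2020} compare the
discrete scalar dynamics with the continuous ones. Closest to our Step~3 is
\citet[Section~4]{li2021}, who bound the number of iterations for deep diagonal networks
by an integral plus a discretization term. These works have an explicit update rule at
hand, whereas here only a lower bound on the gradients is known. We need no discretization
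term in the integral because we apply gradient dominance at the \emph{end} of each step.

\paragraph{Auxiliary sequences and discretization errors.}
An error-free sequence driven by quantities taken from the actual iterates is the basic
device of perturbed iterate analysis \citep{mania2017}. Unrolling a linear recursion with
additive errors is also standard when the tangent kernel is nearly constant
\citep{arora2019}. The shadow applies these ideas to a diagonal kernel that may change
arbitrarily over time. Bounding accumulated second-order errors by the decrease of the
loss, as in Theorem~\ref{thm:large}, is how \citet{nguegnang2021}, building on
\citet{du2018}, control the balancedness of linear networks. A related bound for diagonal
networks appears in \citet{even2023}. The bound on a gradient in terms of $L_fL_H$ in
Step~1 is the classical argument of \citet{landau1913}.

\section{Proofs for General Framework}\label{sec:proofs}

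\subsection{Proof of Proposition~\ref{prop:shadow}}
By \eqref{eq:bounds}, we have $0\le\lambda_{i,t}\le\eta L_g^2\le1$. Hence $z_{i,t+1}$ is a
convex combination of $z_{i,t}$ and $\beta_i^\star$, which is the first claim.

By orthogonality, $\eta\mJ(\vtheta_t)\mJ(\vtheta_t)^\top$ is the diagonal matrix
$\mLambda_t$ with entries $\lambda_{i,t}$. Taylor's theorem and \eqref{eq:gd} give
\[
\vbeta(\vtheta_{t+1})=\vbeta(\vtheta_t)+\mLambda_t\big(\vbeta^\star-\vbeta(\vtheta_t)\big)+\vr_t,
\qquad \norm{\vr_t}\le\tfrac{L_H}2\norm{\vtheta_{t+1}-\vtheta_t}^2.
\]
Subtracting the recursion of the shadow, we obtain
\[
\vbeta(\vtheta_{t+1})-\vz_{t+1}=(\bm I-\mLambda_t)\big(\vbeta(\vtheta_t)-\vz_t\big)+\vr_t.
\]
Since $\norm{\bm I-\mLambda_t}\le1$, the second claim follows by the triangle inequality.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $a=C_1\alpha$ and $g=Ca^\gamma$, so that
$g\le\norm{\nabla\beta_k(\vtheta_0)}\le L_g$. By \eqref{eq:bounds}, every step of GD has
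length at most $2\eta L_gL_f$.

\paragraph{Step 1: The step-size is small.}
Moving from $\vtheta_0$ a distance $g/L_H$ along $\nabla\beta_k(\vtheta_0)$ raises
$\beta_k$ by at least $g^2/(2L_H)$, by Taylor's theorem. As $\beta_k(\vtheta_0)>0$ and
$\beta_k\le L_f$, this gives $g^2\le2L_fL_H$. Next, restricting the integral in $\tau$ to
$[a,2a]$ gives
\begin{equation}\label{eq:tau}
\tau\ge\frac{a^{1-2\gamma}}{C^2\beta_k^\star}\int_1^2\frac{dv}{v^2}=\frac a{2g^2\beta_k^\star}.
\end{equation}
Since $\beta_k^\star\le L_f$, condition \eqref{eq:step} implies
$\eta L_HL_g^2L_f\le g^2/256$. The bounds $g^2\le2L_fL_H$ and $g\le L_g$ now yield,
respectively,
\begin{equation}\label{eq:small}
\eta L_g^2\le1\qquad\text{and}\qquad 2\eta L_HL_gL_f\le g/4.
\end{equation}

\paragraph{Step 2: The shadow inherits gradient dominance.}
We have $\eta T\le64\tau+\eta\le128\tau$, apart from the degenerate situation
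$\eta>64\tau$, which is ruled out at the end. By Proposition~\ref{prop:shadow} and
\eqref{eq:step},
\begin{equation}\label{eq:close}
\norm{\vbeta(\vtheta_t)-\vz_t}\le2T\eta^2L_HL_g^2L_f^2\le a/2\qquad\text{for all }t\le T.
\end{equation}
Let $i\in\cS$ and $t<T$. The value $z_{i,t+1}$ lies between $\beta_i(\vtheta_0)$ and
$\beta_i^\star$, so it is at least $a$. Hence $\beta_i(\vtheta_{t+1})\ge z_{i,t+1}/2$. By
\eqref{eq:bounds} and \eqref{eq:small}, one step changes $\nabla\beta_i$ by at most $g/4$.
Gradient dominance at time $t+1$ therefore gives
$\norm{\nabla\beta_i(\vtheta_t)}\ge C(z_{i,t+1}/2)^\gamma-Ca^\gamma/4\ge Cz_{i,t+1}^\gamma/4$,
that is,
\begin{equation}\label{eq:rate}
\lambda_{i,t}\ge\frac{\eta C^2}{16}\,z_{i,t+1}^{2\gamma}.
\end{equation}

\paragraph{Step 3: One integral.}
Fix $i\in\cS$, write $b=\beta_i^\star$, and drop the index $i$. We claim that
$z_T\ge b-a$. Otherwise, monotonicity gives $a\le z_0\le\dots\le z_T<b-a$, and
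\eqref{eq:rate} shows that for each $t<T$,
\[
\int_{z_t}^{z_{t+1}}\frac{du}{u^{2\gamma}(b-u)}
\ge\frac{z_{t+1}-z_t}{z_{t+1}^{2\gamma}(b-z_t)}
=\frac{\lambda_t}{z_{t+1}^{2\gamma}}\ge\frac{\eta C^2}{16}.
\]
We sum over $t$ and use
$u^{2\gamma}(b-u)=u^{2\gamma-1}\cdot u(b-u)\ge\frac b2\min\{u,b-u\}^{2\gamma}$ to get
\[
\frac{\eta TC^2}{16}<\int_a^{b-a}\frac{du}{u^{2\gamma}(b-u)}
\le\frac4b\int_a^b\frac{du}{u^{2\gamma}}\le4C^2\tau.
\]
The last inequality holds because $b\ge\beta_k^\star\ge3a$ and the function
$b\mapsto\frac1b\int_a^bu^{-2\gamma}du$ decreases on $[3a,\infty)$, its derivative being
at most $b^{-1-2\gamma}(1-\log(b/a))$. Thus $\eta T<64\tau$, contrary to the choice of
$T$.

\paragraph{Step 4: The final error.}
Every index $i$ satisfies
\[
|z_{i,T}-\beta_i^\star|\le|\beta_i(\vtheta_0)|.
\]
For a signal that starts at or below its target, the left side is at most $a$ by Step~3.
For every other index, the inequality holds at time $0$, and the shadow never moves away
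from its target. Summing the squares and using \eqref{eq:close} and $a\le C_2\alpha$, we
conclude that
\[
\norm{f_{\vtheta_T}-f_{\vtheta^\star}}_{L^2(\cD)}
=\norm{\vbeta(\vtheta_T)-\vbeta^\star}
\le\norm{\vbeta(\vtheta_0)}+\frac a2\le\frac32C_2\alpha.
\]

\paragraph{Rounding.}
It remains to check that $\eta\le64\tau$, which says only that the iteration bound
$64\tau/\eta$ is at least one. Let $\lambda=\lambda_{k,0}\ge\eta g^2$ and
$z=z_{k,1}\ge\max\{a,\lambda\beta_k^\star\}$. Proposition~\ref{prop:shadow} for a single
step, together with \eqref{eq:step} and \eqref{eq:tau}, gives
$|\beta_k(\vtheta_1)-z|\le\eta a/(256\tau)\le\eta g^2\beta_k^\star/128\le z/2$. So
$\beta_k(\vtheta_1)\ge z/2$, and the derivation of \eqref{eq:rate} applies to $i=k$ and
$t=0$. It gives $\lambda\ge\frac{\eta C^2}{16}a^{2\gamma-1}\lambda\beta_k^\star$, and
hence $\eta\le32\tau$ by \eqref{eq:tau}. \qed

\section{Proof for Larger Step-Sizes}\label{sec:large}

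\begin{proof}[Proof of Theorem~\ref{thm:large}]
Steps~3 and~4 use only the monotonicity of the shadow, the bound
$\norm{\vbeta(\vtheta_t)-\vz_t}\le a/2$, inequality \eqref{eq:rate} and
$\eta T\ge64\tau$. We verify the first three under the new condition $\eta LL_f\le a/2$.
Since $a\le L_f$, we have $\eta L_g^2\le\eta L\le1$. So Proposition~\ref{prop:shadow}
applies, and the shadow is monotone.

By \eqref{eq:bounds}, the gradient $\nabla\cL=\mJ^\top(\vbeta-\vbeta^\star)$ is
$L$-Lipschitz. Taylor's theorem then gives the usual descent inequality
$\cL(\vtheta_{s+1})\le\cL(\vtheta_s)-\frac1{2\eta}\norm{\vtheta_{s+1}-\vtheta_s}^2$. The
total decrease of the loss is at most
$\frac12\norm{\vbeta(\vtheta_0)-\vbeta^\star}^2\le2L_f^2$. Therefore, for all $t\le T$,
\[
\norm{\vbeta(\vtheta_t)-\vz_t}\le\frac{L_H}2\cdot4\eta L_f^2\le\eta LL_f\le\frac a2.
\]

Finally, let $i\in\cS$ and $t<T$. Then $z_{i,t}\ge a$ and
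$z_{i,t+1}-z_{i,t}\le\eta L_g^2L_f\le a$. It follows that
$\beta_i(\vtheta_t)\ge z_{i,t}/2\ge z_{i,t+1}/4$, and gradient dominance at time $t$ gives
\eqref{eq:rate}.
\end{proof}

\end{document}
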